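# EXPECTED ADVERSARIAL RISK: A ONE-DIMENSIONAL PROOF OF THE GAUSSIAN APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expected Adversarial Risk (EAR) is the probability that a random training set causes a fixed query to be misclassified. Its analysis rests on a Gaussian approximation of local class counts, uniform over convex sets, which was derived from Bentkus's multivariate Berry–Esseen theorem. We give a short proof that uses no normal approximation theorem as an input. With $K$ classes, the centered vector of count differences is a sum of $K$ conditionally binomial displacements along fixed lines. A line meets a convex set in an interval, so each displacement can be made Gaussian by a scalar estimate, which we also prove. The argument needs only the original hypothesis. It yields an explicit constant and a better dependence on $K$ and on the covariance lower bound.

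## 1 INTRODUCTION

A classifier can fail at a query because the training set happens to contain too many nearby examples of the wrong class. Anonymous (2027) formalize this effect as Expected Adversarial Risk and use it to study adversarial purification. Their main theorem (Theorem 1 there) approximates the differences between local class counts by a Gaussian vector. Their later gradient analysis is carried out on this approximation.

The original proof estimates a whitened third moment and then invokes Bentkus (2003), so nearly all of the work lies in the cited theorem. Its recent successors (Ling, 2026; Zhilova, 2026) could be used instead. Their proofs also require multivariate smoothing and bounds on the Gaussian perimeter of convex sets.

In this paper, we show that these tools are unnecessary for EAR. One training example can change the count differences in only $K+1$ ways. We sort these outcomes by probability and replace their fluctuations by Gaussian ones, one outcome at a time. The covariance hypothesis forces every outcome but the last to be frequent enough for this. The last may be arbitrarily rare, but by then everything else is Gaussian and can lend it the missing variance.

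Our contributions are the following:

- We prove the EAR approximation theorem from one scalar estimate (Proposition 1) and one telescoping identity (Lemma 1). The proof uses no smoothing of convex sets, no Gaussian perimeter bound, no local limit theorem and no induction on the sample size.
- We obtain the explicit error $20K\sqrt{K+2}\,(\lambda_0 n_{\rm eff})^{-1/2}$ for every sample size (Theorem 1). This implies the original bound, including when an outcome has probability zero.

## 2 PRELIMINARIES

**Local class counts.** Fix a query $\mathbf x$, a radius $r>0$ and $K\ge2$ classes. We suppress $\mathbf x$ and $r$ from the notation. Among $n$ i.i.d. labeled examples, let $N_k$ count those of class $k$ in the ball $B(\mathbf x,r)$. Set

$$p_k=\mathbb P(X\in B(\mathbf x,r),\,Y=k),\qquad p_{\rm loc}=\sum_{k=1}^K p_k>0,\qquad n_{\rm eff}=np_{\rm loc}.$$

With $k^\star$ the dominant class, define

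$$\mathbf D_n=(N_j-N_{k^\star})_{j\ne k^\star},\qquad \boldsymbol\Delta=(p_{k^\star}-p_j)_{j\ne k^\star}.$$

**The contribution of one example.** The vector $\mathbf D_n$ is a sum of $n$ independent copies of a vector $\mathbf Q\in\mathbb R^{K-1}$. This vector equals the basis vector $\mathbf e_j$ with probability $p_j$ for $j\neq k^\star$, equals $-\mathbf 1$ with probability $p_{k^\star}$, and equals $\mathbf 0$ otherwise. These $K+1$ points form a set of diameter

$$L=\|\mathbf e_j+\mathbf 1\|=\sqrt{K+2}.$$

The mean of $\mathbf Q$ is $-\boldsymbol\Delta$, and its covariance is

$$\boldsymbol\Sigma_V=\operatorname{diag}\big((p_j)_{j\ne k^\star}\big)+p_{k^\star}\mathbf 1\mathbf 1^\top-\boldsymbol\Delta\boldsymbol\Delta^\top .$$

Expanding the last term gives the expression for $\boldsymbol\Sigma_V$ in Anonymous (2027).

**Convex distance.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function. For random vectors $\mathbf A$ and $\mathbf A'$, let

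$$d_{\mathcal C}(\mathbf A,\mathbf A')=\sup_{C\text{ convex, Borel}}\big|\mathbb P(\mathbf A\in C)-\mathbb P(\mathbf A'\in C)\big|.$$

This distance satisfies the triangle inequality and is invariant under invertible affine maps. For scalar variables, the supremum is over intervals.

## 3 GAUSSIAN APPROXIMATION OF EAR ALONG LINES

We first state the scalar estimate and then pass to $K$ classes.

### 3.1 WARM-UP: ONE BINOMIAL COUNT

We need a binomial approximation with two extra features. The variance may differ from that of the target, and part of it may come from Gaussian noise.

**Proposition 1 (Scalar approximation).** *Let $t\ge0$ be an integer, $\theta\in[0,1]$ and $\tau\ge0$. Let $M\sim\operatorname{Bin}(t,\theta)$ and $Z\sim\mathcal N(0,1)$ be independent. Put $W=M-t\theta+\tau Z$ and $\nu=\operatorname{Var}W=t\theta(1-\theta)+\tau^2$. Then, for every $\sigma>0$,*

$$d_{\mathcal C}(W,\sigma Z)\le\frac{4\big(|\nu-\sigma^2|+\sqrt\nu+\sigma\big)}{\sigma^2}.\tag{1}$$

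**Remark (Role of the noise).** When $\nu=\sigma^2$, the bound is $8/\sigma$, however the variance is divided between the two parts of $W$. This is what lets us handle a rare outcome. Appendix A.1 proves the proposition.

### 3.2 GENERALIZATION TO $K$ CLASSES

**Theorem 1 (High-dimensional EAR approximation).** *Suppose that $\lambda_{\min}(\boldsymbol\Sigma_V/p_{\rm loc})\ge\lambda_0>0$, and let $\mathbf G\sim\mathcal N(\mathbf 0,\mathbf I_{K-1})$. Then, for every $n\ge1$,*

$$d_{\mathcal C}\Big(\tfrac1{\sqrt n}\boldsymbol\Sigma_V^{-1/2}(\mathbf D_n+n\boldsymbol\Delta),\,\mathbf G\Big)
\le\frac{20K\sqrt{K+2}}{\sqrt{\lambda_0n_{\rm eff}}}
\le\frac{29\,K^{3/2}(K-1)^{1/4}}{\lambda_0^{3/2}\sqrt{n_{\rm eff}}}.\tag{2}$$

The last expression is the bound of Anonymous (2027, Theorem 1), with an explicit constant. The proof is in Appendix A.2.

**Remark (Consequence for EAR).** For the fixed-radius majority rule with ties counted as errors, EAR is $P_{\rm adv}=1-\mathbb P(\mathbf D_n<\mathbf 0)$, where the inequality is coordinatewise. An open orthant is convex, and its boundary has Gaussian measure zero. Hence

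$$\Big|P_{\rm adv}-\big(1-\Phi_{K-1}(\sqrt n\,\boldsymbol\Delta;\boldsymbol\Sigma_V)\big)\Big|\le\frac{20K\sqrt{K+2}}{\sqrt{\lambda_0n_{\rm eff}}},$$

where $\Phi_{K-1}(\cdot\,;\boldsymbol\Sigma_V)$ is the distribution function of $\mathcal N(\mathbf 0,\boldsymbol\Sigma_V)$.

## 4 RELATED WORK

**Normal approximation over convex sets.** Götze (1991), Bentkus (2003) and Raič (2019) treat general summands using smoothing, Gaussian boundary estimates and induction. Two recent preprints remove the dimension factor from Bentkus's inequality. Ling (2026) combines directional smoothing with Stein's method and induction. Zhilova (2026) reduces to Rademacher sums and uses a Wasserstein estimate, smoothing and a perimeter bound. These theorems are much more general than ours, and our simplification relies on the small support of $\mathbf Q$. We claim a simpler proof rather than a new best rate: Zhilova's fourth-moment inequality already gives order $K(\lambda_0n_{\rm eff})^{-1/2}$ here. A remark after our proof recovers that order.

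**Normal approximation of multinomial counts.** The closest earlier strategy is that of Carter (2002), who compares multinomial and normal experiments by a recursive reduction to binomials. Ouimet (2021) simplifies that comparison through a local limit expansion. Their bounds concern Le Cam distance, or total variation after adding noise to the counts. They deteriorate as the smallest cell probability tends to zero, whereas Theorem 1 must allow a cell of arbitrarily small or zero probability.

**Sources of the ingredients.** Lemma 1 is the classical decomposition behind the partition of the chi-square statistic (Lancaster, 1949; Irwin, 1949). Replacing terms successively by Gaussians goes back to Lindeberg (1922). Proposition 1 adapts the bounded zero-bias argument in Stein's method (Stein, 1972; Goldstein & Reinert, 1997; Goldstein, 2005), following the pattern of Ross (2011, Theorem 3.27). Cutting a convex set along lines and splitting off a Gaussian component are standard devices; see, for example, Zhilova (2026, Lemma 2.3) and Ling (2026, Lemma 3.1). Our contribution is to combine these ingredients in an order for which the covariance hypothesis controls every replacement.

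## 5 CONCLUSION

The Gaussian approximation underlying EAR follows from $K$ applications of one scalar estimate. Convexity is used only to ensure that sections by lines are intervals. The covariance hypothesis ensures that at most one outcome is rare and that the others can supply the variance it lacks.

## A PROOFS OF SECTION 3

### A.1 PROOF OF PROPOSITION 1: SCALAR APPROXIMATION

*Proof.* Write $M=\varepsilon_1+\dots+\varepsilon_t$ with independent Bernoulli($\theta$) terms, and let $U$ be an independent uniform variable on $[0,1]$. For Lipschitz $f$ and real $y$, direct evaluation and integration by parts give, respectively,

$$\mathbb E[(\varepsilon_i-\theta)f(y+\varepsilon_i)]=\theta(1-\theta)\,\mathbb Ef'(y+U),\qquad
\mathbb E[\tau Zf(y+\tau Z)]=\tau^2\,\mathbb Ef'(y+\tau Z).$$

Using an independent coin, set $W^*=W-\varepsilon_1+U$ with probability $t\theta(1-\theta)/\nu$, and $W^*=W$ otherwise. If $\nu=0$, set $W^*=W$. Apply the two identities to each summand of $W$, conditionally on the others, and add. Since the $\varepsilon_i$ are exchangeable, we obtain

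$$\mathbb E[Wf(W)]=\nu\,\mathbb Ef'(W^*),\qquad |W^*-W|\le1.\tag{3}$$

Fix $a\in\mathbb R$ and take the continuous function

$$f(y)=\frac{\Phi(\min(y,a)/\sigma)\,\Phi(-\max(y,a)/\sigma)}{\sigma\,\phi(y/\sigma)}.$$

Differentiating on each side of $a$ gives

$$\sigma^2f'(y)-yf(y)=\mathbb I\{y\le a\}-\Phi(a/\sigma),\tag{4}$$

and we define $f'(a)$ by this equation. With $z=|y|/\sigma$,

$$0\le\sigma f(y)\le\frac{\Phi(-z)}{\phi(z)}=\int_0^\infty e^{-zh-h^2/2}\,dh\le\min\big(\sqrt{\pi/2},\,1/z\big).$$

Thus $|f|\le\sqrt{\pi/2}/\sigma$ and $|yf(y)|\le1$. By Eq. 4, $|f'|\le2/\sigma^2$.

Evaluate Eq. 4 at $W^*$ and take expectations. By Eq. 3 and $\mathbb E|W|\le\sqrt\nu$,

$$\begin{aligned}
\big|\mathbb P(W^*\le a)-\Phi(a/\sigma)\big|
&=\Big|\mathbb E\Big[(\sigma^2-\nu)f'(W^*)+W\big(f(W)-f(W^*)\big)+(W-W^*)f(W^*)\Big]\Big|\\
&\le\frac{2|\nu-\sigma^2|}{\sigma^2}+\frac{2\sqrt\nu}{\sigma^2}+\frac{\sqrt{\pi/2}}{\sigma}.
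\end{aligned}$$

Now $\mathbb P(W^*\le a-1)\le\mathbb P(W\le a)\le\mathbb P(W^*\le a+1)$, and shifting $a$ by $1$ changes $\Phi(a/\sigma)$ by at most $1/(\sqrt{2\pi}\,\sigma)$. Since $\sqrt{\pi/2}+1/\sqrt{2\pi}<2$, the distribution functions of $W$ and $\sigma Z$ differ by at most half the right side of Eq. 1. So do their left limits. An interval has at most two endpoints, and Eq. 1 follows. ∎

### A.2 PROOF OF THEOREM 1: HIGH-DIMENSIONAL EAR APPROXIMATION

#### A.2.1 AUXILIARY LEMMA

List the points $\mathbf e_j,-\mathbf 1,\mathbf 0$ as $\mathbf v_1,\dots,\mathbf v_{K+1}$, so that their probabilities satisfy $w_1\ge\dots\ge w_{K+1}\ge0$. Let $M_k$ count the examples with outcome $\mathbf v_k$. Then $\mathbf D_n=\sum_kM_k\mathbf v_k$. Define

$$T_k=\sum_{i\le k}M_i,\qquad\theta_k=\frac{w_k}{\sum_{i\le k}w_i},\qquad\boldsymbol\mu_k=\frac{\sum_{i\le k}w_i\mathbf v_i}{\sum_{i\le k}w_i},$$

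and, for $2\le k\le K+1$,

$$\xi_k=M_k-\theta_kT_k,\qquad\mathbf u_k=\mathbf v_k-\boldsymbol\mu_{k-1},\qquad\sigma_k^2=nw_k(1-\theta_k).$$

Let $\mathcal F_k$ be the $\sigma$-field generated by the counts $M_i$ with $i>k$. It determines $T_k$ and every $\xi_i$ with $i>k$. Given $\mathcal F_k$, the remaining $T_k$ examples are distributed multinomially over the first $k$ outcomes, so $M_k\sim\operatorname{Bin}(T_k,\theta_k)$. Hence $\xi_k$ has conditional mean zero and conditional variance $\nu_k=\theta_k(1-\theta_k)T_k$. The variable $T_k$ is itself binomial, so $\operatorname{Var}T_k\le\mathbb ET_k$. Therefore

$$\mathbb E\nu_k=\sigma_k^2,\qquad\operatorname{Var}\nu_k\le\theta_k(1-\theta_k)\sigma_k^2\le\sigma_k^2/4.\tag{5}$$

**Lemma 1 (Decomposition along fixed lines).** *We have*

$$\mathbf D_n+n\boldsymbol\Delta=\sum_{k=2}^{K+1}\xi_k\mathbf u_k,\qquad n\boldsymbol\Sigma_V=\sum_{k=2}^{K+1}\sigma_k^2\,\mathbf u_k\mathbf u_k^\top.$$

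*Proof.* From $\boldsymbol\mu_k=\boldsymbol\mu_{k-1}+\theta_k\mathbf u_k$ and $T_k=T_{k-1}+M_k$ we get

$$\xi_k\mathbf u_k=M_k\mathbf v_k+T_{k-1}\boldsymbol\mu_{k-1}-T_k\boldsymbol\mu_k.$$

Summing gives the first identity, because $T_1\boldsymbol\mu_1=M_1\mathbf v_1$ and $T_{K+1}\boldsymbol\mu_{K+1}=-n\boldsymbol\Delta$. Conditioning on $\mathcal F_k$ shows that $\mathbb E\xi_k^2=\sigma_k^2$ and $\mathbb E[\xi_k\xi_i]=0$ for $i>k$. Taking covariances in the first identity gives the second. ∎

#### A.2.2 PROOF OF THE MAIN THEOREM

*Proof of Theorem 1.* Put $\gamma=\lambda_0p_{\rm loc}$, so that $\boldsymbol\Sigma_V\succeq\gamma\mathbf I$, and put $s=\sqrt{n\gamma}/(2L)$. Let $Z_2,\dots,Z_{K+1}$ be independent standard normals, independent of the data. Define

$$\mathbf H_k=\sum_{2\le i\le k}\sigma_iZ_i\mathbf u_i+\sum_{i>k}\xi_i\mathbf u_i,\qquad1\le k\le K+1.$$

By Lemma 1, $\mathbf H_1=\mathbf D_n+n\boldsymbol\Delta$ and $\mathbf H_{K+1}\sim\mathcal N(\mathbf 0,n\boldsymbol\Sigma_V)$. We show that

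$$d_{\mathcal C}(\mathbf H_{k-1},\mathbf H_k)\le10/s\qquad(2\le k\le K+1).\tag{6}$$

**Step 1: Only the last outcome can be rare.** The $K-1$ points $\mathbf v_1,\dots,\mathbf v_{K-1}$ lie in an affine hyperplane of $\mathbb R^{K-1}$. If $\mathbf a$ is a unit normal to it, then

$$\gamma\le\operatorname{Var}(\mathbf a^\top\mathbf Q)\le\mathbb E\big[(\mathbf a^\top(\mathbf Q-\mathbf v_1))^2\big]\le L^2(w_K+w_{K+1})\le2L^2w_K.\tag{7}$$

The ordering gives $\theta_k\le1/2$ for $k\ge2$. Hence $\sigma_k^2\ge nw_K/2\ge s^2$ for $2\le k\le K$.

**Step 2: Replacement when $\sigma_k\ge s$.** Write

$$\mathbf H_{k-1}=\mathbf R+\xi_k\mathbf u_k,\qquad\mathbf H_k=\mathbf R+\sigma_kZ_k\mathbf u_k,$$

and condition on $\mathcal F_k$ and $Z_2,\dots,Z_{k-1}$. This fixes $\mathbf R$ and $T_k$. Conditionally, $\xi_k$ is a centered binomial variable of variance $\nu_k$, and $Z_k$ is standard normal. For convex $C$, the set $\{y\in\mathbb R:\mathbf R+y\mathbf u_k\in C\}$ is an interval. Apply Proposition 1 conditionally with $\tau=0$ and $\sigma=\sigma_k$, and then average. By Eq. 5 and Cauchy–Schwarz,

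$$d_{\mathcal C}(\mathbf H_{k-1},\mathbf H_k)\le\frac{4\big(\mathbb E|\nu_k-\sigma_k^2|+\mathbb E\sqrt{\nu_k}+\sigma_k\big)}{\sigma_k^2}\le\frac{4(\sigma_k/2+\sigma_k+\sigma_k)}{\sigma_k^2}=\frac{10}{\sigma_k}\le\frac{10}s.$$

**Step 3: Replacement when $\sigma_k<s$.** By Step 1, $k=K+1$. Thus $T_k=n$, and $\xi_k$ is a centered binomial variable of variance $\sigma_k^2$. The vector $\mathbf R$, defined as in Step 2, is now centered Gaussian and independent of $(\xi_k,Z_k)$. With $\tau=\sqrt{s^2-\sigma_k^2}$, its covariance is

$$n\boldsymbol\Sigma_V-\sigma_k^2\mathbf u_k\mathbf u_k^\top=\big(n\boldsymbol\Sigma_V-s^2\mathbf u_k\mathbf u_k^\top\big)+\tau^2\mathbf u_k\mathbf u_k^\top.$$

Since $\boldsymbol\mu_{k-1}$ is a convex combination of the $\mathbf v_i$, we have $\|\mathbf u_k\|\le L$ and $s^2\|\mathbf u_k\|^2\le n\gamma$. The matrix in parentheses is therefore positive semidefinite. Let $\mathbf R'$ be a centered Gaussian vector with that covariance and let $Z$ be standard normal, with $\mathbf R'$, $Z$ and $\xi_k$ independent. Then

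$$\mathbf H_{k-1}\overset{d}{=}\mathbf R'+(\xi_k+\tau Z)\mathbf u_k,\qquad\mathbf H_k\overset{d}{=}\mathbf R'+sZ\mathbf u_k.$$

Given $\mathbf R'$, membership in a convex set is again an interval condition. Proposition 1 with $\nu=\sigma^2=s^2$ gives $d_{\mathcal C}(\mathbf H_{k-1},\mathbf H_k)\le8/s$. This proves Eq. 6.

**Conclusion.** Summing the $K$ bounds in Eq. 6 gives

$$d_{\mathcal C}(\mathbf H_1,\mathbf H_{K+1})\le\frac{10K}s=\frac{20K\sqrt{K+2}}{\sqrt{\lambda_0n_{\rm eff}}}.$$

Multiplying both vectors by $(n\boldsymbol\Sigma_V)^{-1/2}$ yields the first inequality of Eq. 2. For the second, note that $\gamma\le(\boldsymbol\Sigma_V)_{jj}\le p_j+p_{k^\star}\le p_{\rm loc}$, so $\lambda_0\le1$. Finally, $K\ge2$ gives $20\sqrt{K+2}\le29\sqrt K$ and $(K-1)^{1/4}\ge1$. ∎

**Remark (Linear dependence on $K$).** This refinement is not needed for Theorem 1. Suppose that $K\ge3$ and $p_{k^\star}=\max_kp_k$, as in the small-radius setting of Anonymous (2027). Break ties so that $-\mathbf 1\in\{\mathbf v_1,\mathbf v_2\}$. Then $\mathbf v_K$, $\mathbf v_{K+1}$ and one of $\mathbf v_1,\mathbf v_2$ have norm at most $1$. Hence $\mathbf v_K$ and $\mathbf v_{K+1}$ lie within distance $2$ of the hyperplane in Step 1, and Eq. 7 improves to $\gamma\le8w_K$. Each replacement with $k\le K$ now costs at most $10/\sigma_k\le40/\sqrt{n\gamma}$, and the last costs at most $20L/\sqrt{n\gamma}$. Since $L\le K$, the total error is at most $60K/\sqrt{\lambda_0n_{\rm eff}}$.
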